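\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\bs{\boldsymbol}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cM{\mathcal{M}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Decoding Depth of Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive cancellation reaches the capacity region of an $M$-user multiple-access channel with single-user codes, but takes a number of stages linear in $M$. We allow many single-user decoders to run in each stage, and determine the worst-case number of stages needed to reach a fraction $1-\eps$ of every achievable rate vector. If the single-user capacities differ by a factor of at most $\kappa$, where $\kappa\ge2$, and $\eps\le1/64$, this number is $\Theta(\Lambda\log(1+M/\Lambda))$ with $\Lambda=\eps^{-2}\log(M\kappa)$. For $\kappa$ polynomial in $M$ and $\eps\ge M^{-0.49}$, it is $\Theta(\eps^{-2}\log^2M)$. The lower bound applies to arbitrary codes and to all iterative multiuser receivers, hard or soft, provided that the interleavers create no short cycles. It is attained by binary-input channels. For $\eps\ge M^{-1/1000}$, some amplitude-limited Gaussian fading channels also need $\Omega(\eps^{-2}\log^2M)$ stages. We further give a rate-splitting algorithm that either finds a violated capacity constraint or reaches a fraction $1-\eps$ of a target rate vector, with a number of stages polylogarithmic in $M$ when the rates, signal-to-noise ratios and their inverses are polynomially bounded and $\eps$ is fixed.
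\end{abstract}

\section{Introduction}
A rate allocation for a multiple-access channel is useful only if the receiver can decode it. For a linear utility, the polymatroid structure of the capacity region gives the optimal rates together with a successive decoding order \cite{TseHanly}. ParandehGheibi, Eryilmaz, Ozdaglar and M\'edard \cite{source} treated concave utilities on the Gaussian channel, where the optimum need not be a vertex. Their method uses a rate-splitting subroutine that returns either a violated constraint or a successive decoding order. The existence of such an order, with at most $2M-1$ single-user codes for $M$ users, is due to Rimoldi and Urbanke \cite{RU} for Gaussian channels and to Grant \emph{et al.} \cite{GRUW} for discrete ones. In all these receivers each decoder waits for the preceding one, so the number of stages grows linearly with $M$.

This paper asks how much of that waiting is necessary. We let any number of single-user decoders run in parallel and exchange hard or soft information between stages. We call the number of stages needed to support $(1-\eps)\bs R$, for every achievable $\bs R$, the \emph{decoding depth} of the channel. Equivalently, it is the number needed to secure a fraction $1-\eps$ of every nonnegative, nondecreasing, concave utility. We count stages only, and place no limit on the block length.

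There are three main results.

First, we give a single-letter formula for the rates achievable with $L$ iterations of multiuser detection and single-user decoding, when the interleavers create no short cycles (Theorem \ref{thm:coding}).

Second, we determine the worst-case depth up to an absolute constant (Theorem \ref{thm:main}). Let $\kappa\ge2$ bound the ratio of the single-user capacities, and let $\eps\le1/64$. The answer is
\[
\Theta\big(\Lambda\log(1+M/\Lambda)\big),\qquad \Lambda=\eps^{-2}\log(M\kappa).
\]
For fixed $\eps$ and polynomial $\kappa$, every memoryless channel can therefore be decoded in $O(\log^2M)$ stages, and some channels need this many. If only the sum rate matters, the answer is $\Theta(\eps^{-1}\log(1+\eps M))$. Thus, for polynomial $\kappa$ and $\log^2M\ll L\le M^{0.9}$, the worst-case fraction lost with $L$ stages is $\Theta(\log M/\sqrt L)$ for a general utility, but only $\Theta(\log M/L)$ for the sum rate. For $\eps\ge M^{-1/1000}$, the lower bound $\Omega(\eps^{-2}\log^2M)$ also holds for a single-antenna Gaussian channel with bounded inputs and with correlated fading known only to the receiver (Theorem \ref{thm:gauss}).

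Third, we give an approximate counterpart of the subroutine of \cite{source} for general channels, including fading and multi-antenna Gaussian channels (Theorem \ref{thm:alg}). All users split their signals in the same proportions, and each adjusts one integer, using one bit of feedback per iteration. The algorithm returns either a violated constraint or a split of small depth that needs no time-sharing between decoding orders.

Several earlier works approach the capacity region with many layers or with iterative receivers. Cao and Yeh \cite{CaoYeh} use many virtual users to reduce coordination, and decode them successively. Caire \emph{et al.} \cite{CGRV} decode groups of users in large CDMA systems. Liu \emph{et al.} \cite{Liu}, motivated in part by the delay of successive cancellation, show that an iterative linear receiver with ideal codes reaches the sum capacity and the vertices of the Gaussian vector channel. Later work reaches whole Gaussian capacity regions \cite{Wang,Yan}. For a single user on the erasure channel, Sason and Wiechman \cite{SW} prove that several code ensembles need $\Omega(1/\eps)$ iterations. We know of no earlier depth bound that is sublinear in $M$ for the whole region of a general channel.

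The proofs borrow several ideas. The converse in Theorem \ref{thm:coding} is a finite-step form of the area theorem \cite{MMRU}. Rounding weights into geometric classes, and treating each class in logarithmically many rounds, is familiar from parallel submodular maximization, where Chekuri and Quanrud \cite{CQ} obtain $O(\eps^{-2}\log^2 M)$ rounds. Estimates related to Lemma \ref{lem:class} arise in parallel sampling \cite{CCL}. The level-set analysis of our algorithm is modeled on proportional allocation for matchings \cite{AZM}. The lower bounds use the moment expansion of \cite{Montanari}, random sets of dyadic sizes as in \cite{ABLP}, and Lindeberg's replacement method (cf.\ \cite{KM}).

Section II defines the receivers and proves the coding theorem. Section III proves the upper bounds, Section IV presents the algorithm, and Section V proves the lower bounds. Section VI concludes.

Logarithms are natural. We write $\cM=\{1,\ldots,M\}$, $R(S)=\sum_{i\in S}R_i$, and $\bs x_{-i}$ for $\bs x$ without its $i$-th component. The $i$-th unit vector is $\bs e_i$, and the all-ones vector is $\bs1$. Inequalities between vectors are componentwise.

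\section{System Model}
We consider a memoryless channel with inputs $X_1,\ldots,X_M$ and output $Y$, on standard Borel alphabets. A fading state known only to the receiver is regarded as part of $Y$, and an amplitude constraint as part of the input alphabet. Average power constraints appear only in Section IV.

For independent inputs, $f(S)=I(X_S;Y|X_{S^c})$ is nondecreasing and submodular, and defines the polymatroid
\[
\cP(f)=\{\bs R\ge\bs0: R(S)\le f(S)\ \text{for all}\ S\subseteq\cM\}.
\]
The capacity region $\cC$ is the closed convex hull of these sets. We assume that the single-user capacities $c_i=\sup\{R_i:\bs R\in\cC\}$ are positive and finite, and call $\max_ic_i/\min_ic_i$ the \emph{spread} of the channel.

\begin{definition}\label{def:scheme}
In a scheme of length $n$, each user partitions the $n$ channel uses into \emph{blocks}. Block $b$ carries an independent message $W_b$, uniform on a finite set $\mathcal W_b$ and encoded arbitrarily. A user's rate is the sum of $\frac1n\log|\mathcal W_b|$ over its blocks. Join each block to its channel uses to form a bipartite graph. The scheme is an \emph{$L$-iteration scheme} if this graph has girth greater than $4L$, and each estimate $\hat W_b$ depends only on the outputs within distance $2L-1$ of $b$.

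A vector $\bs R\ge\bs0$ is \emph{achievable in $L$ iterations} if a sequence of such schemes has rates at least $\bs R-o(1)$ and satisfies
\begin{equation}\label{eq:error}
\frac1n\sum_b\Pr(\hat W_b\ne W_b)\log|\mathcal W_b|\to0 .
\end{equation}
\end{definition}

Any receiver that alternates $L$ times between a symbol-by-symbol multiuser detector and a bank of single-user decoders obeys the distance condition, whatever messages it passes. The girth condition is the usual setting of density evolution \cite{BC}. Some such condition is needed, because if each user had a single block, one iteration would already permit joint decoding.

\begin{definition}\label{def:layer}
A \emph{layering of depth $L$} consists of independent tuples $(U_i^0,\ldots,U_i^L,X_i)$, $i\in\cM$, in which $U_i^{l-1}$ is a function of $U_i^l$ and $X_i$ is a function of $U_i^L$. With $U^l=(U_i^l)_{i\in\cM}$, its rates are
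\begin{equation}\label{eq:rates}
r_i=\sum_{l=1}^LI(U_i^l;Y|U^{l-1}).
\end{equation}
The region $\cC_L$ is the closed convex hull of the vectors $\bs0\le\bs R\le\bs r$, over all layerings of depth $L$.
\end{definition}

Here $U_i^l$ is what the receiver knows about user $i$ after stage $l$. Conditioning on $U^0$ expresses $\bs r$ as an average of the rates of layerings with constant $U^0$. Such layerings therefore already generate $\cC_L$. Successive decoding gives $\cC_M=\cC$.

\begin{theorem}\label{thm:coding}
The set of vectors achievable in $L$ iterations is $\cC_L$.
\end{theorem}

\begin{proof}
\emph{Converse.} Fix an $L$-iteration scheme. For a channel use $t$ and $0\le l<L$, let $U_i^l(t)$ be the list of outputs that can be reached from user $i$'s block containing $t$ by a path of length at most $2l-1$ that avoids $t$. Put $U_i^L(t)=(U_i^{L-1}(t),X_i(t))$. By the girth condition, the tuples of different users depend on disjoint sets of messages and channel uses, none of which is $t$. They form a layering, whose rates we denote by $\bs r(t)$.

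Fix a block $b$ of user $i$. For $t\in b$, let $V^0(t)$ be constant, and set
\[
V^l(t)=\big(Y(t),U_{-i}^{l-1}(t)\big),\qquad \bs V^l=(V^l(t))_{t\in b}.
\]
Then $\bs V^l$ lists the outputs within distance $2l-1$ of $b$, and $U_i^l(t)=(V^l(s))_{s\in b\setminus\{t\}}$ for $l<L$. Again by the girth condition, the variables $V^L(t)$, $t\in b$, are independent given $W_b$, and the law of each depends on $W_b$ only through $X_i(t)$. Hence
\begin{align*}
&I(W_b;\bs V^l|\bs V^{l-1})\le\sum_{t\in b}I(W_b;V^l(t)|\bs V^{l-1})\\
&\qquad=\sum_{t\in b}I\big(X_i(t);V^l(t)\,\big|\,V^{l-1}(t),U_i^{l-1}(t)\big).
\end{align*}
Fix $t$, drop it from the notation, and let $\psi(k,l)=I(X_i;V^l|U_i^k)$, which is at most $c_i$. The terms belonging to $t$ sum over $l$ to
\begin{align*}
&\sum_{l=1}^L[\psi(l-1,l)-\psi(l-1,l-1)]\\
&\qquad=\sum_{l=1}^L[\psi(l-1,l)-\psi(l,l)],
\end{align*}
because $\psi(0,0)=\psi(L,L)=0$. The Markov chain $U_i^l-X_i-V^l$ and the independence of the users give
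\begin{align*}
\psi(l-1,l)-\psi(l,l)&=I(U_i^l;V^l|U_i^{l-1})\\
&=I(U_i^l;Y|U^{l-1}).
\end{align*}
Therefore $I(W_b;\bs V^L)\le\sum_{t\in b}r_i(t)$.

Apply Fano's inequality to each block with $|\mathcal W_b|\ge2$, and sum. By (\ref{eq:error}), the error probabilities of these blocks sum to $o(n)$. By concavity, so do their binary entropies. The rates are thus at most $\frac1n\sum_t\bs r(t)+o(1)$, and the average lies in $\cC_L$.

\emph{Achievability.} Fix a layering with constant $U^0$. Every finite graph has finite covers of arbitrarily large girth, by residual finiteness of free groups. Take a cover, of girth greater than $4L$, of the complete bipartite graph on $M$ blocks and $m$ channel uses.

Give each block of user $i$ an independent random superposition code. Its $l$-th layer is drawn from the law of $U_i^l$ given $U_i^{l-1}$, at a rate slightly below $I(U_i^l;Y|U^{l-1})$, or at rate zero if this vanishes. In iteration $l$, decode layer $l$ of each block from its outputs and from the earlier decisions on this block and on the blocks that meet it. This uses only outputs within distance $2l-1$.

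A decoder supplied with the true earlier layers sees $m$ independent copies of $(U^{l-1},Y)$. Threshold decoding then fails with probability exponentially small in $m$, by Chernoff's bound and the fact that an information density $\imath$ satisfies $\E e^{-\imath}\le1$. A final decision depends on at most $L(1+mM)^L$ such decisions. So (\ref{eq:error}) holds on average as $m\to\infty$, and hence for some codes. Disjoint unions of schemes give the convex hull.
\end{proof}

\begin{definition}
The \emph{$\eps$-depth} of a channel is the least $L\ge1$ with $(1-\eps)\cC\subseteq\cC_L$. Its maximum over $M$-user channels of spread at most $\kappa$ is $D(M,\kappa,\eps)$. We write $D_\Sigma(M,\eps)$ for the least $L$ such that $\cC_L$ attains a fraction $1-\eps$ of the sum capacity of every $M$-user channel.
\end{definition}

If $u$ is concave and nonnegative, then $u((1-\eps)\bs R)\ge(1-\eps)u(\bs R)$. Conversely, $\cC_L$ is closed, convex and closed downward in $\mathbb R^M_+$. So the inclusion $(1-\eps)\cC\subseteq\cC_L$ is equivalent to
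\begin{equation}\label{eq:linear}
\max_{\bs R\in\cC_L}\bs w\cdot\bs R\ge(1-\eps)\max_{\bs R\in\cC}\bs w\cdot\bs R\quad\text{for all }\bs w\ge\bs0 .
\end{equation}
This gives the utility interpretation stated in Section I.

\section{Rate Allocation with Few Stages}
Let $\emptyset=S_0\subset\cdots\subset S_L\subseteq\cM$ be a chain. Reveal the inputs outside $S_L$ in $U^0$, and decode $S_L\setminus S_{L-1}$ first and $S_1$ last. This is a layering of depth $L$, in which user $i\in S_l\setminus S_{l-1}$ has rate
\begin{equation}\label{eq:chain}
I(X_i;Y|X_{S_l^c})=f(S_l)-f(S_l\setminus\{i\}).
\end{equation}
We first construct a short chain for equal weights.

\begin{lemma}\label{lem:class}
Let $f$ be nondecreasing and submodular on a set $\cG$ of size $n\ge1$, with $f(\emptyset)=0$, and let $0<\gamma\le1$. There is a chain $\emptyset=S_0\subset\cdots\subset S_p=\cG$ with $p\le5\gamma^{-1}\log(1+\gamma n)$ and
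\[
\sum_{l=1}^p\sum_{i\in S_l\setminus S_{l-1}}[f(S_l)-f(S_l\setminus\{i\})]\ge(1-\gamma)f(\cG).
\]
\end{lemma}

\begin{proof}
Order $\cG$ uniformly at random, and let $g(m)$ be the expected increment of $f$ at the $m$-th element. Then $g$ is nonnegative and nonincreasing, and sums to $f(\cG)$. Let $S_l$ consist of the first $m_l$ elements, where $m_0=0$ and
\[
m_l=\min\{n,\ m_{l-1}+1+\lfloor\gamma m_{l-1}\rfloor\}.
\]
By symmetry, the double sum has mean $\sum_l(m_l-m_{l-1})g(m_l)$. This falls short of $f(\cG)$ by
\begin{align*}
&\sum_l\sum_{m_{l-1}<m<m_l}(m-m_{l-1})[g(m)-g(m+1)]\\
&\qquad\le\gamma\sum_{m<n}m[g(m)-g(m+1)]\le\gamma f(\cG).
\end{align*}
Some order does at least as well as the mean.

Since $1+\lfloor y\rfloor\ge(1+y)/2$ for $y\ge0$, we have $1+\gamma m_l\ge(1+\gamma/2)(1+\gamma m_{l-1})$ for $l<p$. Hence $p\le1+3\gamma^{-1}\log(1+\gamma n)$, which implies the stated bound.
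\end{proof}

\begin{proposition}\label{prop:upper}
Let $M,\kappa\ge2$, $0<\eps<1$ and $\Lambda=\eps^{-2}\log(M\kappa)$. Then
\begin{align*}
D(M,\kappa,\eps)&=O\big(\Lambda\log(1+M/\Lambda)\big),\\
D_\Sigma(M,\eps)&\le5\eps^{-1}\log(1+\eps M).
\end{align*}
\end{proposition}

\begin{proof}
The second bound follows from Lemma \ref{lem:class} and (\ref{eq:chain}). The first follows from $\cC_M=\cC$ when $\Lambda\ge M$. So assume $\Lambda<M$, which implies $1/\eps<\sqrt M$.

We verify (\ref{eq:linear}). Let $\gamma=\eps/3$, scale $\bs w$ so that $\max_iw_i=1$, and put $v=\max_{\cC}\bs w\cdot\bs R$. Note that $v\ge\min_ic_i$. Fix an input distribution, and put $v_f=\max_{\cP(f)}\bs w\cdot\bs R$.

Discard the users with $w_i<\gamma/(M\kappa)$. Together they contribute at most $\gamma v$. Round each remaining weight down to a power of $1-\gamma$. This gives classes $\cG_1,\ldots,\cG_N$ with weights $\bar w_1>\cdots>\bar w_N$, where
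\[
N\le2+\gamma^{-1}\log(M\kappa/\gamma)=O(\gamma\Lambda).
\]
Let $T_k=\cG_1\cup\cdots\cup\cG_k$. The greedy algorithm maximizes a nonnegative linear function over a polymatroid \cite{Edmonds}, so
\[
\sum_k\bar w_k[f(T_k)-f(T_{k-1})]\ge(1-\gamma)(v_f-\gamma v).
\]
Apply Lemma \ref{lem:class} on each $\cG_k$ to $S\mapsto f(S\cup T_{k-1})-f(T_{k-1})$, and concatenate the chains. By (\ref{eq:chain}), the weighted rate is at least $(1-\gamma)^2(v_f-\gamma v)$. The supremum of this over input distributions is $(1-\gamma)^3v\ge(1-\eps)v$.

By concavity, the depth is at most
\[
\sum_k\frac5\gamma\log(1+\gamma|\cG_k|)\le\frac{5N}\gamma\log\Big(1+\frac{\gamma M}N\Big).
\]
The claim follows because $x\log(1+M/x)$ increases with $x$, and $N/\gamma=O(\Lambda)$.
\end{proof}

\section{Finding a Split or a Violated Constraint}
Proposition \ref{prop:upper} relies on time-sharing and does not show how to reach a given rate vector. We now construct a single layering for a target $\bs R>\bs0$. Let $x_i^l$ be the fraction of user $i$'s signal that is still undecoded after stage $l$. We realize these fractions in one of two ways.

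\emph{Switching} \cite{Rimoldi,CaoYeh} applies to any channel with a fixed input distribution. Each user draws an independent index $T_i$, known to the receiver, with $\Pr(T_i>l)=x_i^l$. Its symbol belongs to the code decoded at stage $T_i$. Define $F(\bs x)=\E f(S)$, where $S$ contains each $i$ independently with probability $x_i$, and put $a_i=f(\{i\})$.

\emph{Power splitting} applies to the channel $Y=\sum_iH_iX_i+Z$ with Gaussian inputs of covariances $\Sigma_i$. Here $Z$ is standard Gaussian, and the matrices $H_i$ are known to the receiver and may be random, with finite second moments. The input $X_i$ is a sum of independent Gaussian layers with covariances $(x_i^{l-1}-x_i^l)\Sigma_i$. Define
\[
F(\bs x)=\tfrac12\E\log\det\Big(I+\sum_ix_iH_i\Sigma_iH_i^\top\Big),
\]
and put $a_i=\frac12\E\operatorname{tr}(H_i\Sigma_iH_i^\top)$.

In both cases $F$ is nondecreasing and agrees with $f$ on indicator vectors. The $l$-th term of (\ref{eq:rates}) is $F(\bs x^{l-1})-F(x_i^l,\bs x_{-i}^{l-1})$.

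\begin{lemma}\label{lem:concave}
Fix $i$, and let $G_{\bs y}(z)=F(z,\bs y)-F(0,\bs y)$, where $z$ is the $i$-th coordinate. If $\bs y\le\tilde{\bs y}$, then $G_{\bs y}$ and $G_{\bs y}-G_{\tilde{\bs y}}$ are nondecreasing and concave. Moreover, $G_{\bs0}(z)\le a_iz$.
\end{lemma}

\begin{proof}
For switching, these functions are linear, and their slopes are nonnegative by monotonicity and submodularity. Also $G_{\bs0}(z)=a_iz$.

For power splitting, $G_{\bs y}(z)=\frac12\E\log\det(I+zQ_{\bs y})$, where
\[
Q_{\bs y}=\Sigma_i^{1/2}H_i^\top\Big(I+\sum_{j\ne i}y_jH_j\Sigma_jH_j^\top\Big)^{-1}H_i\Sigma_i^{1/2}.
\]
Since $Q_{\bs y}\succeq Q_{\tilde{\bs y}}\succeq0$, their ordered eigenvalues form pairs $q\ge\tilde q\ge0$. The derivative of $\log(1+qz)-\log(1+\tilde qz)$ is $(q-\tilde q)/[(1+qz)(1+\tilde qz)]$, which is nonnegative and nonincreasing. The case $\tilde q=0$ covers $G_{\bs y}$. The last claim follows from $\log(1+qz)\le qz$.
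\end{proof}

Fix $0<\eps<1$, and set
\begin{gather*}
\gamma=\frac\eps8,\quad\alpha=\max\Big\{1,\max_i\frac{a_i}{R_i}\Big\},\quad\beta=\frac{R(\cM)}{\min_iR_i},\\
K=\Big\lceil\frac{\log(1+\alpha)}{\log(1+\gamma)}\Big\rceil,\qquad p=\Big\lfloor\frac{\log\beta}{2\gamma}\Big\rfloor+1 .
\end{gather*}
Let $\phi(k)=0$ for $k\le0$, and $\phi(k)=\min\{1,((1+\gamma)^k-1)/\alpha\}$ for $k>0$. Then $\phi(k)=1$ for $k\ge K$, and
\begin{equation}\label{eq:ramp}
\phi(k+1)\le(1+\gamma)\phi(k)+\gamma/\alpha .
\end{equation}
Give user $i$ an integer \emph{delay} $d_i\ge0$, and put $x_i^l=\phi(K+d_i-l)$. Every user then has $K$ layers, in the same proportions, and those of user $i$ are decoded at stages $d_i+1,\ldots,d_i+K$. Let $r_i(\bs d)$ be its rate, and put $s_i(\bs d)=1+r_i(\bs d)/R_i$.

\begin{lemma}\label{lem:delay}
The rates have the following properties.
\begin{itemize}
\item[(i)] $r_i(\bs d+\bs1)=r_i(\bs d)$, and $r_i$ is nonincreasing in $d_j$ for $j\ne i$.
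\item[(ii)] $s_i(\bs d+\bs e_i)\le(1+\gamma)s_i(\bs d)$.
\item[(iii)] $F(\bs x^l)\le\sum_{i:\,x_i^l>0}r_i(\bs d+\bs e_i)$ for every $l\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G_i^l$ for the function of Lemma \ref{lem:concave} at $\bs y=\bs x_{-i}^l$, and put $G_i^{-1}=0$. Then
\begin{align}
r_i(\bs d)&=\sum_{l\ge0}[G_i^l(x_i^l)-G_i^l(x_i^{l+1})]\label{eq:r1}\\
&=\sum_{l\ge0}(G_i^l-G_i^{l-1})(x_i^l).\label{eq:r2}
\end{align}
Adding $\bs1$ to $\bs d$ only inserts an empty stage. Increasing $d_j$ increases each $x_j^l$, and so cannot increase any term of (\ref{eq:r1}). This proves (i).

Adding $\bs e_i$ replaces $x_i^l$ by $x_i^{l-1}$ and leaves the $G_i^l$ unchanged. By Lemma \ref{lem:concave}, each $\Gamma_l=G_i^l-G_i^{l-1}$ is nondecreasing and concave, and vanishes at zero. So (\ref{eq:ramp}) gives
\[
\Gamma_l(x_i^{l-1})\le(1+\gamma)\Gamma_l(x_i^l)+\Gamma_l(\gamma/\alpha).
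\]
The last terms telescope to at most $a_i\gamma/\alpha\le\gamma R_i$. Summing and using (\ref{eq:r2}) proves (ii).

Finally, raise the coordinates of $\bs x^m$ to those of $\bs x^{m-1}$ one at a time. Lemma \ref{lem:concave} gives
\[
F(\bs x^{m-1})-F(\bs x^m)\le\sum_i[G_i^m(x_i^{m-1})-G_i^m(x_i^m)].
\]
The brackets are terms of (\ref{eq:r1}) for $r_i(\bs d+\bs e_i)$. They are nonnegative, and vanish for $m>l$ if $x_i^l=0$. Summing over $m>l$ proves (iii).
\end{proof}

\noindent\textbf{Algorithm.} Start from $\bs d=\bs0$, and let $\theta=2(1+\gamma)^{-3}$. In each of $pK$ iterations, all users with $s_i(\bs d)<\theta$ increase their delays by one, simultaneously. At the end, put $S_j=\{i:d_i\ge jK\}$. If $R(S_j)>f(S_j)$ for some $1\le j\le p$, return this set. Otherwise return $\bs d$.

\begin{theorem}\label{thm:alg}
For switching or power splitting, and for any $\bs R>\bs0$, the algorithm returns either a constraint of $\cP(f)$ violated by $\bs R$, or a layering with rates at least $(1-\eps)\bs R$. The depth and the number of iterations are both at most
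\[
(p+1)K=O\big(\eps^{-2}\log(2\alpha)\log(2\beta)\big).
\]
Each iteration needs $O(MK)$ evaluations of $F$, which can be made in parallel.
\end{theorem}

\begin{proof}
Suppose that an iteration changes $\bs d$ to $\tilde{\bs d}$, so that $\bs d\le\tilde{\bs d}\le\bs d+\bs1$. If user $i$ moves, Lemma \ref{lem:delay} gives
\[
s_i(\bs d)=s_i(\bs d+\bs1)\le s_i(\tilde{\bs d})\le s_i(\bs d+\bs e_i)\le(1+\gamma)\theta .
\]
If it stays, then $s_i(\tilde{\bs d})\le s_i(\bs d)$ and
\[
\theta\le s_i(\bs d+\bs1)\le s_i(\tilde{\bs d}+\bs e_i)\le(1+\gamma)s_i(\tilde{\bs d}).
\]
By induction, a user that has ever stayed ends with $s_i\ge\theta/(1+\gamma)$, and a user that has ever moved ends with $s_i\le(1+\gamma)\theta$. For the final $\bs d$, the first fact gives
\begin{equation}\label{eq:stayed}
r_i(\bs d)\ge\big(2(1+\gamma)^{-4}-1\big)R_i\ge(1-\eps)R_i
\end{equation}
whenever $d_i<pK$. The second, with Lemma \ref{lem:delay}(ii), gives
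\[
r_i(\bs d+\bs e_i)\le\frac{1-\gamma}{1+\gamma}R_i\le e^{-2\gamma}R_i
\]
whenever $d_i>0$.

Let $1\le j\le p$. The vector $\bs x^{jK}$ equals one on $S_j$, and is positive only where $d_i>(j-1)K$. By Lemma \ref{lem:delay}(iii),
\[
f(S_j)\le F(\bs x^{jK})\le e^{-2\gamma}R(S_{j-1}).
\]
If no set is returned, it follows that
\[
R(S_p)\le e^{-2\gamma p}R(\cM)<\min_iR_i .
\]
So $S_p$ is empty, and (\ref{eq:stayed}) holds for every user.
\end{proof}

Very small target rates do not increase the depth, since they can be raised at little cost.

\begin{corollary}
Let $M\ge2$ and suppose that all $f(\{i\})$ are positive. Let $\kappa_f$ be the ratio of the largest to the smallest, and let $\sigma=\max_ia_i/f(\{i\})$. For every $\bs R\in\cP(f)$, one layering achieves $(1-2\eps)\bs R$ with depth
\[
O\big(\eps^{-2}\log(M\sigma/\eps)\log(M\kappa_f/\eps)\big).
\]
\end{corollary}

\begin{proof}
The vector with components $(1-\eps)R_i+\eps f(\{i\})/M$ lies in $\cP(f)$ by convexity. It has $\alpha\le M\sigma/\eps$ and $\beta\le M^2\kappa_f/\eps$. Apply Theorem \ref{thm:alg} to it.
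\end{proof}

For switching, $\sigma=1$. For a non-fading Gaussian channel with single-antenna transmitters and any number of receive antennas, $\cP(f)$ at full power is the whole capacity region. If the signal-to-noise ratios lie between $M^{-O(1)}$ and $M^{O(1)}$, power splitting therefore has depth $O(\eps^{-2}\log^2(M/\eps))$.

\section{Lower Bounds on the Decoding Depth}
Let $A$ be a random nonempty subset of $\cM$, drawn afresh at each channel use. The \emph{parity channel} has binary inputs and output
\[
Y=\Big(A,\ \bigoplus_{i\in A}X_i\Big).
\]
It has $c_i=\Pr(i\in A)\log2$. Uniform inputs, decoded in order of increasing weight, achieve the weighted rate $(\log2)\,\E\max_{i\in A}w_i$.

A \emph{coloring} is a map $\tau:\cM\to\{0,\ldots,L\}$. User $i\in A$ \emph{wins} $A$ if its color is strictly larger than that of every other member. The \emph{payoff} of $A$ is the weight of its winner, or zero if it has none. The next lemma reduces arbitrary layerings to colorings.

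\begin{lemma}\label{lem:color}
For a parity channel and $\bs w\ge\bs0$, the maximum of $\bs w\cdot\bs R$ over $\cC_L$ is at most $\log2$ times the largest expected payoff of a coloring.
\end{lemma}

\begin{proof}
A random sign with mean $m$ has entropy $\log2-\sum_{\nu\ge1}\chi_\nu m^{2\nu}$, where $\chi_\nu=1/(2\nu(2\nu-1))$ and $\sum_\nu\chi_\nu=\log2$. Given a layering, let
\[
\mu_{i,\nu}^l=\E\Big[\big(\E[(-1)^{X_i}|U_i^l]\big)^{2\nu}\Big].
\]
The conditional means of independent signs multiply, so $I(U_i^l;Y|U^{l-1})$ equals
\[
\sum_\nu\chi_\nu\E\Big[1_{i\in A}\,(\mu_{i,\nu}^l-\mu_{i,\nu}^{l-1})\prod_{j\in A\setminus\{i\}}\mu_{j,\nu}^{l-1}\Big].
\]
By Jensen's inequality, $\mu_{i,\nu}^l$ is nondecreasing in $l$, and $\mu_{i,\nu}^L=1$. For fixed $\nu$, draw independent colors with $\Pr(\tau(i)\le l)=\mu_{i,\nu}^l$. The last expectation is then the probability that $i$ wins $A$ with color $l$. Multiply by $w_i$, and sum over $i$, $l$ and $\nu$.
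\end{proof}

We now describe the hard instance. Let $0<\delta\le1/8$. Take disjoint classes $\cG_1,\ldots,\cG_N$ of $n$ users each. Give the users of $\cG_k$ the weight $\bar w_k=(1-\delta)^{k-1}$, and any remaining users the weight zero. Assume that $J=\lfloor\log_4(\delta n/2)\rfloor\ge1$.

Independently for each $k$, choose $s$ uniformly from $\{2,4,\ldots,2^J\}$ and draw $s$ users uniformly from $\cG_k$, with replacement. Let $A_k$ be the set drawn, and let $A_{\ge k}=\bigcup_{j\ge k}A_j$. For a coloring, define the relative loss
\[
\ell_k=1-\E[\text{payoff of }A_{\ge k}]/\bar w_k\ \ge0 .
\]
To keep $\ell_k$ small, class $k$ must use many colors to avoid ties, and these colors must exceed those of all later classes.

\begin{lemma}\label{lem:count}
If $\sum_k\ell_k\le\delta N/4$, then $L+1\ge NJ/(256\delta)$.
\end{lemma}

\begin{proof}
Let $Z_k$ be the largest color in $A_k$, and let $\mathcal T_k$ be the event that at least two of the draws have this color. We first show that, for every color $l$,
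\begin{equation}\label{eq:tie}
\Pr(Z_k=l)\le\frac{16\delta}J+\frac1\delta\Pr(Z_k=l,\mathcal T_k).
\end{equation}
Let $q$ be the fraction of $\cG_k$ with color $l$. The sizes with $sq\le8\delta$ contribute at most $J^{-1}\sum sq\le16\delta/J$ to the left side. For any other size, condition on no draw having a color above $l$. The two halves of the sample then contain color $l$ independently, each with a probability $a\ge1-e^{-sq/2}\ge1-e^{-4\delta}\ge2\delta$. Given that at least one does, both do with probability $a/(2-a)\ge\delta$. This proves (\ref{eq:tie}).

Put $\bar Z_k=\max_{j\ge k}Z_j$ and $\bar Z_{N+1}=-1$. If $Z_k\le\bar Z_{k+1}$, no member of $\cG_k$ wins $A_{\ge k}$, so the relative loss is at least $\delta$. If $Z_k>\bar Z_{k+1}$ and $\mathcal T_k$ occurs, there is no winner unless a user of $\cG_k$ was drawn twice. A repeated draw has probability at most $4^J/(2n)\le\delta/4$. Hence
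\[
\ell_k+\frac\delta4\ge\delta\,\Pr(Z_k\le\bar Z_{k+1})+\Pr(Z_k>\bar Z_{k+1},\mathcal T_k).
\]
Let $\Delta=J/(64\delta)$. The variable $\bar Z_{k+1}$ is independent of the $k$-th sample. Condition on it, and sum (\ref{eq:tie}) over the at most $\Delta$ colors in $(\bar Z_{k+1},\bar Z_{k+1}+\Delta]$. With the last display, this gives
\[
\Pr(\bar Z_k-\bar Z_{k+1}\le\Delta)\le\frac{16\delta\Delta}J+\frac{\ell_k}\delta+\frac14=\frac12+\frac{\ell_k}\delta .
\]
On average, at least $N/4$ of the differences $\bar Z_k-\bar Z_{k+1}$ therefore exceed $\Delta$. The differences are nonnegative and sum to at most $L+1$, so $L+1\ge N\Delta/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge2$, $\kappa\ge2$, $0<\eps\le1/64$ and $\Lambda=\eps^{-2}\log(M\kappa)$. Then, with absolute constants,
\begin{align*}
D(M,\kappa,\eps)&=\Theta\big(\Lambda\log(1+M/\Lambda)\big),\\
D_\Sigma(M,\eps)&=\Theta\big(\eps^{-1}\log(1+\eps M)\big).
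\end{align*}
Both lower bounds are attained by discrete channels with binary inputs.
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. Put $\delta=8\eps$ and $\lambda=\log(M\kappa)$.

Suppose first that $\Lambda\le M$. Then $M\ge4096$ and $\lambda\ge9$. Take $N=\lfloor\lambda/(8\delta)\rfloor$ and $n=\lfloor M/N\rfloor$. We have
\[
N\ge\max\Big\{\frac1\delta,\frac\lambda{16\delta}\Big\},\qquad n\ge\frac M{2N}\ge\frac{4\delta M}\lambda .
\]
Thus $\delta n/2\ge128M/\Lambda$, and $J\ge\log_4(32M/\Lambda)$. Let $A=A_{\ge k}$ with probability $\rho/\bar w_k$, and $A=\cM$ with probability $\rho/\delta$, where $\rho$ is a normalizing constant.

To bound the spread, note that $\sum_k1/\bar w_k\le1/(\delta\bar w_N)$. Hence
\[
\frac\rho\delta\le\Pr(i\in A)\le\frac\rho\delta\Big(1+\frac{2^J}{n\bar w_N}\Big).
\]
Here $1/\bar w_N\le e^{2\delta N}\le(M\kappa)^{1/4}$. Also $2^J/n\le\sqrt{\delta/(2n)}\le\sqrt{\lambda/(8M)}$, and $\lambda\le\sqrt{M\kappa}$. So the spread is at most $1+\sqrt{\kappa/8}\le\kappa$.

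The expected largest weight in $A$ is $\rho(N+1/\delta)\le2\rho N$, and the expected payoff of a coloring falls short of it by at least $\rho\sum_k\ell_k$. If $(1-\eps)\cC\subseteq\cC_L$, Lemma \ref{lem:color} therefore gives a coloring with $\sum_k\ell_k\le2\eps N=\delta N/4$. By Lemma \ref{lem:count},
\[
2L\ge L+1\ge2^{-18}\Lambda\log_4(32M/\Lambda).
\]

If $\Lambda>M$, we need $D=\Omega(M)$. Decrease $\kappa$ toward $2$ and increase $\eps$ toward $1/64$ until $\Lambda=M$. This cannot increase $D$, so the first case applies. It is possible unless $M<4096\log(2M)$, and then $M$ is bounded and the claim is trivial.

For the sum rate with $\eps M\ge1$, take $N=1$, $n=M$ and $A=A_1$, so that $J=\lfloor\log_4(4\eps M)\rfloor\ge1$. Lemma \ref{lem:color} gives a coloring with $\ell_1\le\eps$, and Lemma \ref{lem:count} gives $L+1\ge J/(2048\eps)$. For $\eps M<1$ the required bound is $\Omega(M)$. It follows from the case $\eps=1/M$ when $M\ge64$, and is trivial otherwise.
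\end{proof}

The same obstruction occurs in the single-antenna Gaussian channel
\begin{equation}\label{eq:gauss}
Y=\sum_{i=1}^M\sqrt{H_i}\,X_i+Z,\qquad|X_i|\le1,
\end{equation}
where $Z$ is standard Gaussian. In place of Lemma \ref{lem:color} we use the following estimate, proved in the Appendix. It says that, for small gains, only the residual variances of the inputs matter.

\begin{lemma}\label{lem:clt}
Fix gains $H_i\le\omega^2$ in (\ref{eq:gauss}), with $\eta=M\omega^3\le1/4$. For a layering, put $v_i^l=\E\operatorname{Var}(X_i|U_i^l)$ and $V^l=\sum_iH_iv_i^l$. Then, with absolute constants,
\begin{align}
I(X_{\cM};Y|U^l)&=\tfrac12\log(1+V^l)+O(\eta),\label{eq:clt1}\\
I(U_i^l;Y|U^{l-1})&\le H_i(v_i^{l-1}-v_i^l)\Big[\frac1{2(1+V^{l-1})}\nonumber\\
&\qquad\quad+O(\sqrt\eta)\Big]+O(\omega^3).\label{eq:clt2}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:gauss}
Let $M$ be sufficiently large and $M^{-1/1000}\le\eps\le1/64$. There is a distribution of $(H_1,\ldots,H_M)$ for which the channel (\ref{eq:gauss}), with fading independent over time and known only to the receiver, has spread at most $2$ and $\eps$-depth $\Theta(\eps^{-2}\log^2M)$.
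\end{theorem}

\begin{proof}
Put $g=M^{1/100}$, $\delta=8\eps$, $N=\lfloor\delta^{-1}\log g\rfloor$ and $n=\lfloor M/N\rfloor$. Use the classes and weights defined above. For large $M$ we have $N\le g^{1/5}$ and $1/\bar w_N\le g^2$.

Fading state $k\in\{1,\ldots,N\}$ has probability $\rho/\bar w_k$. Its gains are $g/n$ on $\cG_k$, $g^2/n$ on each $\cG_j$ with $j>k$, and zero elsewhere. State $0$ has probability $\rho$, and all its gains equal one. If $c$ is the capacity of a single user with unit gain, then $\rho c\le c_i\le\rho c+\rho Ng^4/n$. So the spread is at most $2$, and Proposition \ref{prop:upper} gives the upper bound.

Suppose that $(1-\eps)\cC\subseteq\cC_L$. We may assume $L\le g^{1/4}$, since $g^{1/4}\ge\eps^{-2}\log^2M$. In the states $k\ge1$, Lemma \ref{lem:clt} applies with $\omega=g/\sqrt n$ and $\eta=O(M^{-0.46})$. In each of them, the errors summed over all users and stages are
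\[
O(Ng^2\sqrt\eta+L\eta)=O(M^{-1/5}).
\]
Let $\bar w_{N+1}=0$. For $1\le k\le j\le N$, define
\[
\pi_{kj}=\frac{\bar w_j-\bar w_{j+1}}{\bar w_k},\qquad b_{kj}=\log\big(1+g+(j-k)g^2\big).
\]
Then $\sum_j\pi_{kj}=1$, $\pi_{kk}\ge\delta$ and $b_{kj}\le3\log g$. Take uniform $\pm1$ inputs, decoded in order of increasing weight. By (\ref{eq:clt1}) and summation by parts,
\begin{equation}\label{eq:opt}
\frac2\rho\max_{\cC}\bs w\cdot\bs R\ge\sum_{k\le j}\pi_{kj}b_{kj}-O(NM^{-1/5}).
\end{equation}

Now take any layering of depth $L$, and set
\begin{gather*}
p_k^l=\frac1n\sum_{i\in\cG_k}v_i^l,\qquad B_{kj}^l=gp_k^l+g^2\sum_{k<m\le j}p_m^l,\\
z_{kj}^l=\frac{B_{kj}^{l-1}-B_{kj}^l}{1+B_{kN}^{l-1}},\qquad e_{kj}=b_{kj}-\sum_{l=1}^Lz_{kj}^l .
\end{gather*}
By independence of the users, the rates in state $0$ sum to at most $I(X_{\cM};Y)\le\frac12\log(1+M)$. So (\ref{eq:clt2}) gives
\begin{align}
\frac2\rho\,\bs w\cdot\bs r\le{}&\sum_{k\le j}\pi_{kj}(b_{kj}-e_{kj})\nonumber\\
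&+\log(1+M)+O(NM^{-1/5}).\label{eq:val}
\end{align}
The quantity $\eps N\log g$ is of order $\log^2M$, which dominates the last two terms. Comparing (\ref{eq:opt}) with (\ref{eq:val}), we obtain a layering with
\begin{equation}\label{eq:deficit}
\sum_{k\le j}\pi_{kj}e_{kj}\le4\eps N\log g .
\end{equation}

Write $y_k^l=z_{kk}^l$, so that $0\le y_k^l\le z_{kj}^l$. Since $B_{kj}^{l-1}\le B_{kN}^{l-1}$,
\[
\log\frac{1+B_{kj}^{l-1}}{1+B_{kj}^l}\ge-\log(1-z_{kj}^l)\ge z_{kj}^l+\frac{(y_k^l)^2}2 .
\]
Summing over $l$ gives $e_{kj}\ge\frac12\sum_l(y_k^l)^2\ge0$. Also $e_{kk}\ge\log g-\sum_ly_k^l$. Thus (\ref{eq:deficit}) implies
\begin{equation}\label{eq:moments}
\sum_{k,l}(y_k^l)^2\le8\eps N\log g,\qquad\sum_{k,l}y_k^l\ge\tfrac12N\log g .
\end{equation}

If $y_k^l>g^{-1/2}$, then $p_k^{l-1}>g^{-3/2}$, and $p_j^{l-1}<g^{-1/2}p_k^{l-1}$ for all $j>k$. Since every $p_k^{l-1}\le1$, this happens for at most three values of $k$ at each stage. The other terms $y_k^l$ sum to at most $NLg^{-1/2}\le\frac14N\log g$. The Cauchy--Schwarz inequality and (\ref{eq:moments}) now give
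\[
\big(\tfrac14N\log g\big)^2\le3L\cdot8\eps N\log g .
\]
Hence $L\ge N\log g/(384\eps)=\Omega(\eps^{-2}\log^2M)$.
\end{proof}

\section{Conclusion}
We characterized the rates that an iterative multiuser receiver can support in a given number of iterations, when the interleavers create no short cycles. We then found, up to a constant factor, the worst-case number of iterations needed to approach the capacity region. For a fixed relative loss and a polynomial spread, the linear depth of successive cancellation can be replaced by a depth of order $\log^2M$, and in general by nothing smaller.

Two questions remain open. Our algorithm uses logarithmically many layers per user, and we do not know whether polylogarithmic depth is possible with two layers per user and no time-sharing. Our Gaussian lower bound uses correlated fading and an amplitude constraint, and we have not determined the depth under independent fading or under average power constraints alone.

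\appendices
\section{Proof of Lemma \ref{lem:clt}}
Write $h$ for differential entropy. Let $S$, $\zeta$ and $Z$ be independent, with $S$ bounded and $Z$ standard Gaussian. Suppose that $\zeta$ is either bounded by one, or centered Gaussian with variance at most one. We first show that, for $\sigma^2\ge1/2$,
\begin{align}
h(S+\sigma Z+\omega\zeta)={}&h(S+\sigma Z)\nonumber\\
&+\tfrac12\mathcal J\omega^2\operatorname{Var}\zeta+O(\omega^3),\label{eq:taylor}
\end{align}
where $\mathcal J$ is the Fisher information of $S+\sigma Z$ and the constant is absolute. By scaling, we may take $\sigma=1$.

Let $Y_t=S+Z+t\zeta$, and let $(\tilde S,\tilde\zeta)$ be an independent copy of $(S,\zeta)$. Put $\tilde Z=Y_t-\tilde S-t\tilde\zeta$. If $\varphi$ is the standard Gaussian density and $\tilde\E$ averages over the copy, then
\[
h(Y_t)=-\E\log\tilde\E\varphi(\tilde Z).
\]
Let $\langle\cdot\rangle$ denote the average over the copy with weight proportional to $\varphi(\tilde Z)$. This is the posterior law given $Y_t$. With the Hermite polynomials $\mathrm{He}_k$, define
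\[
m_k=\big\langle(\tilde\zeta-\zeta)^k\,\mathrm{He}_k(\tilde Z)\big\rangle .
\]
The first three derivatives of $\log\tilde\E\varphi(\tilde Z)$ in $t$ are
\[
m_1,\qquad m_2-m_1^2,\qquad m_3-3m_1m_2+2m_1^3 .
\]
By Bayes' rule, under $\E\langle\cdot\rangle$ the variable $\tilde Z$ is standard Gaussian and $\tilde\zeta$ has the law of $\zeta$. The inequalities of Jensen and H\"older therefore bound the expected absolute values of all three derivatives by absolute constants, for every $t$.

At $t=0$, the variables $\zeta$ and $\tilde\zeta$ are independent of each other and of $(Y_0,\tilde Z)$. Hence $\E m_1=\E m_2=0$, and
\[
\E m_1^2=\operatorname{Var}\zeta\cdot\E\big(\E[Z|Y_0]\big)^2=\mathcal J\operatorname{Var}\zeta .
\]
Taylor's formula with integral remainder now gives (\ref{eq:taylor}).

Apply (\ref{eq:taylor}) given $U^l$, with $\omega\zeta=\sqrt{H_i}X_i$, and average. The Fisher information depends only on the other users, and so is independent of $\operatorname{Var}(X_i|U_i^l)$. It follows that replacing $\sqrt{H_i}X_i$ by an independent Gaussian of variance $H_iv_i^l$ changes the conditional entropy by $O(\omega^3)$. Replace the users one at a time, absorbing each new Gaussian into $\sigma Z$. This proves (\ref{eq:clt1}).

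For (\ref{eq:clt2}), define, for $s\ge-1/2$,
\[
\Psi(s)=h\Big(\sum_{j\ne i}\sqrt{H_j}X_j+\sqrt{1+s}\,Z\ \Big|\ U_{-i}^{l-1}\Big).
\]
By de Bruijn's identity, $2\Psi'(s)$ is the average Fisher information. This decreases when noise is added, so $\Psi$ is concave. Applying (\ref{eq:taylor}) given $U^{l-1}$, and again given $(U^{l-1},U_i^l)$, yields
\[
I(U_i^l;Y|U^{l-1})=\Psi'(0)H_i(v_i^{l-1}-v_i^l)+O(\omega^3).
\]
Let $\bar V=V^{l-1}-H_iv_i^{l-1}$. The replacement argument gives $\Psi(s)=\frac12\log(2\pi e(1+s+\bar V))+O(\eta)$. By concavity,
\begin{align*}
\Psi'(0)&\le\frac{\Psi(0)-\Psi(-\sqrt\eta)}{\sqrt\eta}\\
&\le\frac1{2(1+\bar V-\sqrt\eta)}+O(\sqrt\eta).
\end{align*}
Since $0\le V^{l-1}-\bar V\le\omega^2\le\sqrt\eta\le1/2$, the right side equals $1/(2(1+V^{l-1}))+O(\sqrt\eta)$. This proves (\ref{eq:clt2}).\hfill$\square$

\end{document}
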